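# A Dichotomy for COUNT and SUM over Inequality Joins in Probabilistic Bag Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper classifies the data complexity of computing the exact distribution of COUNT and SUM aggregates, with grouping, over positive relational algebra queries. The queries may use self-joins, unions, constants, and all six comparison operators. The input is a tuple-independent bag database over the rationals, with values and multiplicities in unary. The problem is in polynomial time if the query is *lexicographic*, a decidable property, and is #P-hard otherwise. Hardness also holds for Boolean annotations if duplicate rows are allowed.

A restricted form of nesting preserves tractability and yields a class that properly extends the tractable aggregate queries of Fink, Han, and Olteanu.

## 1. INTRODUCTION

This paper asks which aggregate queries admit efficient exact evaluation on probabilistic databases.

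Fink, Han, and Olteanu [4, Theorem 3] prove tractability for a class $\mathcal Q^{\rm hie}$ of hierarchical queries with aggregates. Their condition is only sufficient. It also requires that no relation occur twice and that ordinary attributes be compared by equality alone, although their query language has neither restriction.

The known classifications for aggregates exclude self-joins as well. Ré and Suciu [12] treat self-join-free conjunctive queries with a HAVING clause. Grohe, Lindner, and Standke [6] give a dichotomy, on bag databases, for the probability that a self-join-free conjunctive query has at most $k$ answers. Later work unifies algorithms for hierarchical queries [1] and develops provenance for HAVING conditions [13].

More is known without aggregation. Dalvi and Suciu [3] classify all unions of conjunctive queries, and Olteanu and Huang [11] identify tractable and hard classes with inequalities. These results do not settle the complexity of counts, since a trivial Boolean query can have a hard count (Example 2). To our knowledge, no earlier published dichotomy for aggregate distributions covers arbitrary self-joins or inequality joins.

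Our dichotomy covers both. Roughly, a query is tractable if the columns can be ordered so that it only compares tuples lexicographically, and it is hard in every other case.

EXAMPLE 1. The following queries count pairs of tuples, either from Offer(shop, price, delay) or from $I(a,b)$ and $P(x)$.

| Query | Condition on the pair | Complexity |
|---|---|---|
| $Q_1$ | shop = shop′ and price < price′ | polynomial |
| $Q_2$ | price < price′, or price = price′ and delay < delay′ | polynomial |
| $Q_3$ | price < price′ and delay < delay′ | #P-hard |
| $Q_4$ | $a<x$ and $b<x$ | polynomial |
| $Q_5$ | $a<x$ and $x<b$ | #P-hard |

None of them belongs to $\mathcal Q^{\rm hie}$. □

The contributions, in order of presentation, are these:

- We define lexicographic queries and show that the property is decidable (Section 3).
- We evaluate them in polynomial time on tuple-independent bag databases with numbers in unary (Section 4).
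- We prove that every other COUNT or SUM query over positive relational algebra is #P-hard on such databases (Sections 5 and 6).
- We extend the tractable side to a class of nested queries that contains $\mathcal Q^{\rm hie}$ (Section 7).

Several tools come from earlier work. Splitting relations by order type follows [3], and our inversions adapt those of [2]. Sorting is used for Boolean queries in [8, 11], and convolution along a tree is used in [4, 12]. Polarisation and interpolation are standard. The main new step finds, in any non-lexicographic query, interactions between just two tuples that a reduction can isolate.

The dichotomy does not cover MIN, MAX, PROD, duplicate elimination, or arbitrary nesting. Its lower bound needs multiplicities or duplicate rows.

## 2. PRELIMINARIES

### 2.1 Tuple-Independent Bag Databases

A *tuple-independent bag database* $D$ lists finitely many tuples with rational entries. For each tuple $f$ it gives the distribution of a multiplicity $W(f)\in\mathbb N$. The multiplicities are independent and have finite support, and unlisted tuples have multiplicity zero. This is the tuple-independent case of the pvc-tables of [4] over the semiring $\mathbb N$.

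Probabilities are rationals in binary. Data values are fractions over a common denominator. This denominator, the numerators, and the multiplicities are written in unary. Some such bound is needed, and one is assumed in [4], because summing binary numbers is hard on a single table.

We call numbers *small* if their magnitudes and a common denominator are polynomially bounded. A constant number of small quantities has polynomially many joint outcomes.

### 2.2 Query Language

DEFINITION 1. *An* aggregate *$F$ with group key $\bar z$ is a finite sum of terms*

$$\sum_{f_1\in R_1,\dots,f_k\in R_k}[\psi(\bar z,f_1,\dots,f_k)]\cdot w(\bar z,f_1,\dots,f_k)\cdot W(f_1)\cdots W(f_k).$$

*Here $k\ge1$, the relations $R_i$ need not be distinct, and $w$ is a polynomial with rational coefficients. The condition $\psi$ is a Boolean combination of comparisons $=,\ne,<,\le,>,\ge$ among tuple entries, key entries, and rational constants.*

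*An* aggregate query *is a finite list of aggregates with the same key. To* evaluate *it is to compute their joint distribution, given $D$ and $\bar z$.*

Under bag semantics, union and projection add multiplicities, product multiplies them, and selection multiplies them by an indicator [5]. Every COUNT or SUM with grouping over positive relational algebra therefore has this form, with $w=1$ or with $w$ an attribute. An empty group has value zero. An additional COUNT distinguishes it from a non-empty group with sum zero.

The query is fixed, so its values are small. For a single aggregate, evaluation is thus polynomial-time equivalent to computing the probability of a HAVING condition $F\,\theta\,k$ whose threshold $k$ is part of the input.

Let $d$ bound both $k$ and the degree of $w$ in all terms. Averaging over permutations of the tuples gives

$$F=\sum_{k=1}^{d}\ \sum_{f_1,\dots,f_k}c(f_1,\dots,f_k)\,W(f_1)\cdots W(f_k),\tag{1}$$

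where $c$ is symmetric in its arguments and also depends on $\bar z$. We call $c$ the *coefficient function* of $F$.

## 3. LEXICOGRAPHIC QUERIES: A CRITERION FOR TRACTABILITY

The key $\bar z$ has one of finitely many order types relative to the constants of the query. We treat each type separately. Fix one, and call the distinct non-constant entries of $\bar z$ the *parameters*.

**Shapes.** The *shape* of a tuple consists of its relation name and the order type of its entries together with the constants and parameters. Its *coordinates* are its distinct entries other than constants and parameters, in increasing order. An index into this list is a *position*.

Given the parameters, a tuple is determined by its shape and coordinates. The shape requires only that the coordinates increase and that each lie in a prescribed open interval delimited by constants, parameters, or $\pm\infty$.

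**Faces.** Fix the shapes of $k$ tuples. A *slot* is a position of one of these tuples. A *configuration* gives admissible values to all slots and parameters. Slots with equal values are *tied*. Two slots of the same tuple are never tied.

The *face* of a configuration is the partition of the slots into tie classes, ordered by value. We also regard a face as the convex set of its configurations. On a face $\sigma$ all comparisons have fixed truth values. Hence $c$ equals a polynomial $c_\sigma$ there, with one variable for each class and each parameter.

DEFINITION 2. *A* sort order *chooses an ordering of the positions of each shape. The* word *of a tuple lists its coordinates in that ordering. The* lexicographic type *of $(f_1,\dots,f_k)$ records the shapes and, for every two words, the length of their longest common prefix and the outcome of their lexicographic comparison.*

*A query is* lexicographic *if, for each order type of $\bar z$, there is a sort order such that each coefficient function of the query is a polynomial on each lexicographic type.*

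EXAMPLE 2. For $Q_1$, order the coordinates by their first appearance in (shop, price, delay). For $Q_2$, use (price, delay, shop). For $Q_4$, put the larger of $a$ and $b$ first.

For $Q_5$, consider the shape $a<b$. If $a$ comes first, the lexicographic type $a<x$ contains the open sets $x<b$ and $x>b$, on which $c$ has different constant values. Putting $b$ first fails symmetrically. The same argument applies to $Q_3$.

The Boolean query $E(x,y),E(x,y'),E(x',y')$ merely says that $E$ is non-empty, but its count is not lexicographic. Take a match with distinct values and three tuples of one shape. Whichever column comes first, the join on the other column can be broken without changing the lexicographic type, and $c$ then jumps to zero. □

**Deciding the Criterion.** Call two slots *merged* if, for some $j$, they are the $j$-th letters of two words that agree in their first $j$ letters. This is an equivalence relation, and it depends only on the lexicographic type.

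A lexicographic type is a union of faces. It is defined by the equalities between merged slots and by strict inequalities. It is therefore open and convex in the space that has one variable for each class of merged slots and each parameter.

Call a face of the type *generic* if only merged slots are tied in it. Generic faces are open in this space. So $c$ is a polynomial on the type exactly if the polynomial of one generic face restricts to $c_\sigma$ on every face $\sigma$ of the type. This is a finite test, and there are finitely many sort orders. We have shown the first claim of our main result.

THEOREM 1 (DICHOTOMY). *It is decidable whether an aggregate query is lexicographic. On tuple-independent bag databases with values and multiplicities in unary, the following hold.*

1. *Every lexicographic query can be evaluated in polynomial time.*
2. *Every other aggregate query is #P-hard under polynomial-time Turing reductions. It remains so on databases of independent rows, each present or absent, in which several rows may carry the same tuple.*

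The last model arises from ordinary tuple-independent tables whenever each table has a column, such as a row identifier, that the query ignores.

## 4. QUERY EVALUATION: PROBABILITY COMPUTATION BY SORTING

This section proves the first part of Theorem 1. F ix a sort order that witnesses Definition 2 for the given key.

**States.** Let $I$ be a set of tuples of $D$. For a lexicographic type $\tau$ of $k\le d$ tuples and a monomial $\mu$ of degree at most $d$ in their slots, put

$$M_{\tau,\mu}(I)=\sum_{(f_1,\dots,f_k)\in I^k\text{ of type }\tau}\mu(f_1,\dots,f_k)\,W(f_1)\cdots W(f_k).$$

The *state* of $I$ is the vector of these random variables. It has a constant number of small entries. By Eq. (1), each aggregate is a linear function of the state of the whole database.

Call disjoint sets $I,J$ *separated* if all pairs in $I\times J$ have the same common-prefix length and the same lexicographic comparison. The type of a sequence from $I\cup J$ is then determined by which of its members lie in $I$ and by the types of the two subsequences. Monomials factor over these subsequences.

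The state of $I\cup J$ is consequently an explicit polynomial function of the states of $I$ and $J$. These two states are independent. We obtain the distribution for $I\cup J$ by running through the polynomially many pairs of outcomes, as in [4, Proposition 1].

**The Decomposition Tree.** Arrange the words of all tuples in a trie. At a node of depth $h$, first unite, one at a time, the tuples whose word ends there. Then add the subtrees in increasing order.

Each step unites two separated sets with common-prefix length $h$, and there are fewer steps than tuples. The state of a single tuple is a function of its multiplicity. Every probability computed has a denominator dividing the product of the input denominators. We obtain:

PROPOSITION 1. *Every lexicographic query can be evaluated in polynomial time.*

## 5. HARDNESS I: FINDING AN INVERSION

This section locates a chain of pairwise interactions in any query that is not lexicographic. The next section uses the chain in a reduction.

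**Walls.** A *refinement* of a face replaces tie classes by ordered partitions of those classes.

DEFINITION 3. *A* wall *$(\sigma,A,B)$ is a face together with a partition of one of its classes into non-empty sets $A,B$. Its two* sides *are the refinements that put $A$ immediately below and immediately above $B$.*

*The wall is* regular *for a function if both sides have the same polynomial, and identifying the variables of $A$ and $B$ in it gives the polynomial of $\sigma$. Otherwise it is* singular. *A sort order* explains *the wall if some slot of $A$ is merged in $\sigma$ with some slot of $B$.*

Suppose that a sort order explains every singular wall of $c$, and consider one lexicographic type. In a non-generic face of this type, some tie class can be split without separating merged slots. The resulting wall is unexplained and hence regular, and its sides belong to the same type.

By convexity, any two generic faces are joined by a segment that crosses such walls one at a time. All generic faces thus have the same polynomial. By induction on the number of ties, every other face carries its restriction. This proves:

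PROPOSITION 2. *If a sort order explains all singular walls of $c$, then $c$ is a polynomial on every lexicographic type.*

**Eliminating Slots.** A singular wall may involve many tuples. We now reduce their number to two.

Let $K$ be a function that is polynomial on each refinement of a face $\sigma$. Let $u$ be a slot in a class $C$ of $\sigma$ with $|C|\ge2$, and write $\sigma-u$ for the face without $u$. On configurations $P$ that refine $\sigma-u$, define

$$(T_uK)(P)=\sum_v\Big(K(P,u=v)-\lim_{\eta\downarrow0}K(P,u=v+\eta)\Big),\tag{2}$$

where $v$ runs through the distinct values that $P$ gives to $C\setminus\{u\}$. This function is again polynomial on each face, with no increase in degree. A *derived function* is obtained from a coefficient function by repeatedly restricting to the refinements of a face and eliminating a slot in this way.

Call a singular wall $(\sigma,A,B)$ *minimal* if every wall $(\sigma',A',B')$ with $\sigma'$ a proper refinement of $\sigma$, $A'\subseteq A$, and $B'\subseteq B$ is regular.

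PROPOSITION 3. *Let $(\sigma,A,B)$ be a minimal singular wall of $K$. Let $u$ be tied with another slot, and suppose $A\ne\{u\}$ and $B\ne\{u\}$. Then $(\sigma-u,A\setminus\{u\},B\setminus\{u\})$ is a singular wall of $T_uK$.*

We show that, on this wall and its two sides, $T_uK$ consists of the three original polynomials minus three polynomials that satisfy the regularity identities. Those identities are linear, so the claim follows.

First let $u\notin A\cup B$. Then Eq. (2) has one summand on each of the three faces. The subtracted polynomials are restrictions of those of the wall in which $u$ is split off just above its class. That wall is regular by minimality.

Otherwise assume $u\in A$, by symmetry, and put $A'=A\setminus\{u\}$. Write $[X\,|\,Y\,|\cdots]$ for the polynomial of $K$ on the face in which $A\cup B$ is replaced by the increasing sequence of classes $X,Y,\dots$. Let $a,b$ be the variables of $A',B$.

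By minimality, the walls between $\{u\}$ and $B$ and between $A'$ and $B$ are regular. Hence

$$q:=[A'\,|\,u\,|\,B]=[A'\,|\,B\,|\,u]=[B\,|\,A'\,|\,u],\qquad [A'\cup B\,|\,u]=q|_{a=b}.$$

For the same reason, the summand $v=b$ of Eq. (2) vanishes when $a\ne b$. On the faces $a<b$, $a>b$, and $a=b$, the function $T_uK$ therefore equals, respectively,

$$[A\,|\,B]-q|_{u=a},\qquad [B\,|\,A]-q|_{u=a},\qquad [A\cup B]-q|_{u=a=b}.$$

The subtracted polynomials satisfy the regularity identities. This proves Proposition 3.

DEFINITION 4. *A* contact *consists of a derived function $K$, two of its tuples $f,g$, and a singular wall $(\sigma,\{a\},\{b\})$ of $K$, where $a$ is a slot of $f$ and $b$ is a slot of $g$. We require that no slot of $f$ or $g$ has been eliminated or is tied in $\sigma$ with a slot of a third tuple. The pair $(a,b)$ is* marked.

Every singular wall of a coefficient function leads to a contact by the following procedure.

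1. Refine the wall to a minimal singular wall $(\sigma,A,B)$.
2. If $A$ or $B$ has at least two slots, eliminate one of them and return to Step 1.
3. Otherwise let $f,g$ be the tuples of the two remaining slots. If a slot of a third tuple is tied with a slot of $f$ or $g$, eliminate it and return to Step 1.

Proposition 3 keeps the wall singular. The original class $A\cup B$ has at most one slot per tuple, so Step 2 removes no slot of the final $f,g$.

The marked slots lie in the original $A$ and $B$, and the procedure creates no ties. A sort order that explains the contact thus explains the original wall. By Proposition 2, *a sort order that explains all contacts witnesses Definition 2* for the fixed order type of $\bar z$.

**Choosing the Sort Order.** We try to build such an order in rounds. Each round appends one position to the ordering of every shape that has positions left. Positions already chosen are *settled*.

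A contact is *open* if its marked slots are unsettled and the settled positions of $f$ and $g$ are tied pairwise, in the order of their choice. We maintain that every contact is open or already explained. Initially all are open.

For an open contact, let $M$ be the set of tied pairs of unsettled positions of $f$ and $g$. It is a non-empty matching, and it preserves the order of positions because coordinates increase. A *link* is an open contact whose set $M$ is inclusion-minimal among the open contacts between the same two shapes. Links can be read in either direction.

DEFINITION 5. *An* inversion *in a given round is a sequence of links $L_1,\dots,L_m$ with $m\ge2$, where $L_l$ joins shapes $S_{l-1}$ and $S_l$, together with distinct unsettled positions $i_l,j_l$ of $S_l$ for $0<l<m$, such that:*

1. *$L_1$ ties $i_1$ and does not tie $j_1$;*
2. *for $1<l<m$, $L_l$ ties $i_{l-1}$ with $i_l$ and $j_{l-1}$ with $j_l$;*
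3. *$L_m$ ties $j_{m-1}$ and does not tie $i_{m-1}$.*

EXAMPLE 3. In $Q_5$, the walls $x=a$ and $x=b$ form an inversion with $m=2$. For the count of $R(x),S(x,y),T(y)$, the coefficient function is a multiple of $[x_R=x_S][y_S=y_T]$. Eliminating $y_T$ leaves a link that ties only $x_S$, and eliminating $x_R$ leaves one that ties only $y_S$. □

Suppose that the current round has no inversion. For unsettled positions $i\neq j$ of a shape, write $i\succ j$ if the pair can be carried along zero or more links that tie both positions, and then meets a link that ties the image of $i$ but not that of $j$. The relation is asymmetric, since witnesses for $i\succ j$ and $j\succ i$ would combine into an inversion.

Moreover, if $i\succ j$ and $h$ is a third unsettled position, then $i\succ h$ or $h\succ j$. To see this, carry $h$ along the witness for $i\succ j$. If some link fails to tie it, then $i\succ h$. If every link ties it, including the last, then $h\succ j$.

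These two properties make $\succ$ transitive. So each shape $S$ with unsettled positions has a non-empty set $\Pi(S)$ of maximal ones.

Consider a link between $S$ and $S'$ and a position $i\in\Pi(S)$. The link ties $i$, as otherwise any position in its matching would be above $i$. Let $i'$ be the partner of $i$, and suppose $j'\succ i'$. If the link ties $j'$ with some $j$, then $j\succ i$, contrary to maximality. If it does not tie $j'$, then $i'\succ j'$, contrary to asymmetry. Hence $i'\in\Pi(S')$.

By symmetry, each link gives an order-preserving bijection between $\Pi(S)$ and $\Pi(S')$. For every shape, settle the leftmost position of $\Pi(S)$. The newly settled pair belongs to the set $M$ of every link, and therefore to that of every open contact. If it is the marked pair, the contact is now explained. Otherwise the contact stays open.

If no round has an inversion, all positions are eventually settled. No contact is then open, so all are explained. We conclude:

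PROPOSITION 4. *If a query is not lexicographic, then an inversion occurs in some round for some order type of its key.*

## 6. HARDNESS II: COUNTING PERFECT MATCHINGS

This section proves the second part of Theorem 1. Fix an inversion from Proposition 4. We reduce from counting the perfect matchings of a bipartite graph, which is #P-hard [14].

**What the Oracle Computes.** A *weighted table* $Y$ gives each of finitely many tuples a variable $Y(f)$ over a polynomially bounded range of natural numbers. Each value of a variable has a rational weight, possibly negative. The weight of an assignment is the product of these weights.

A *statistic* of tables $Y_1,\dots,Y_s$ is either a linear form in their variables with small coefficients, or a sum

$$\sum_{f_1,\dots,f_k}c(f_1,\dots,f_k)\,Y_{l_1}(f_1)\cdots Y_{l_k}(f_k),\tag{3}$$

where $c$ is a coefficient function of the query.

PROPOSITION 5. *Given an oracle for evaluating the query, and a constant number of weighted tables and statistics, one can compute in polynomial time the total weight of every joint outcome of the statistics.*

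We first prove this for probabilities and statistics of the form (3). Put

$$W=\sum_{l=1}^s t^{(d+1)^l}\,Y_l .$$

This is a tuple-independent bag database. By Eq. (1), each aggregate becomes a polynomial in $t$. Different multisets $\{l_1,\dots,l_k\}$ give different exponents, so its coefficients are the sums (3) times known multinomial factors.

These coefficients are small. After clearing their common denominator, choose an integer $t$ larger than twice their magnitude. The value of the aggregate then determines all of them as signed digits in base $t$. Since $s$ is constant, the multiplicities remain polynomially bounded.

Positive weights reduce to probabilities by normalisation. For arbitrary weights, add an indeterminate to every weight, evaluate at sufficiently large integers, and interpolate at zero.

Finally, to record a linear form, scale its coefficients to integers. For a variable with coefficient $a$, multiply the weight of value $h$ by $X^{ah}$, using a new indeterminate $X$ for each form. The results are Laurent polynomials of polynomial degree in a constant number of indeterminates, and interpolation recovers their coefficients. This proves Proposition 5.

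**Simulating Elimination.** Consider a contact with function $K$ and face $\sigma$. Fix the parameters and the remaining slots of third tuples, so that $K$ becomes a function $K(f,g)$.

Let $Y,Y'$ be tables for $f,g$, and let $G_s$ be the set of values used for slot $s$. Assume that every choice of one value from each $G_s$ refines $\sigma$. We claim that

$$\sum_{f,g}K(f,g)\,Y(f)\,Y'(g)\tag{4}$$

is a linear combination of a constant number of statistics, after adding deterministic tables of polynomial size.

Undo the eliminations in reverse order. Suppose the current function is $T_uK'$, where $u$ came from class $C$, and put $G=\bigcup_{s\in C\setminus\{u\}}G_s$. Let $\Delta$ be a common denominator of all values, parameters, and constants in use, and put $\eta=1/((d+2)\Delta)$. For every choice $P$ from the sets $G_s$,

$$(T_uK')(P)=\sum_{v\in G}\ \sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}K'(P,u=v+j\eta).\tag{5}$$

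Indeed, $K'$ is a polynomial of degree at most $d$ in $u$ on $(v,v+(d+1)\eta]$, and the $(d+1)$-st difference of such a polynomial vanishes. The inner sum is therefore the value at $v$ minus the right limit at $v$. If $P$ gives $v$ to a slot of $C\setminus\{u\}$, this is the summand of Eq. (2). Otherwise no slot has value $v$, and it is zero.

Let $G_u$ consist of the numbers $v+j\eta$. By the choice of $\eta$, every choice from the enlarged family of sets refines the face used in this elimination. We can therefore continue with $K'$.

At the end, each slot of a third tuple carries integer weights on polynomially many small values. These weights do not depend on $f,g$. Multiplying them over the slots of one tuple gives an integer-valued table, which is a difference of two deterministic tables. Multilinearity now expresses (4) through statistics of the form (3), as claimed.

**The Form of a Link.** Consider a link with function $K$, face $\sigma$, and matching $M$. We examine the faces obtained by untying some pairs of $M$, in either direction. There are a polynomial $q$ and a non-zero polynomial $\gamma$ in the variables of $\sigma$ such that one of the following holds.

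- *Equality link.* We have $K-q=\gamma$ on $\sigma$, and $K-q=0$ if any pair of $M$ is untied.
- *Step link.* The set $M$ is a single pair. Let $t$ be its value in $g$ minus its value in $f$. Then $K-q=0$ for $t<0$, and $K-q=t^\rho(\gamma+t\gamma')$ for $t>0$, where $0\le\rho\le d$ and $\gamma'$ is a polynomial.

To see this, first let $|M|\ge2$. Once some pair is untied, the wall at any remaining pair of $M$ is regular. Otherwise it would be an open contact with a smaller matching.

Reversing one pair at a time shows that all faces with $M$ completely untied have the same polynomial $q$. By induction on the number of ties, every face with an untied pair carries the restriction of $q$. The marked wall is singular, so $\sigma$ does not carry this restriction. We have an equality link.

Now let $|M|=1$, and take for $q$ the polynomial on $t<0$. If the two sides agree, singularity again gives an equality link. Otherwise, factoring the largest power of $t$ out of their difference gives a step link.

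The inner links of an inversion tie at least two pairs, so they are equality links. For the two end links, we let the outer tuple play the role of $g$.

**Placing the Inversion.** Choose a configuration in the face of each $L_l$, all with the same parameters, such that consecutive links share their distinguished tuple. Write $f_{l-1},f_l$ for the distinguished tuples of $L_l$.

Tuples of one shape have the same order type, and the rationals are dense. So any configuration in one of the faces extends to such a chain. The chains form a relatively open convex set in a rational affine space, and this set projects onto each face.

No polynomial $\gamma$ of a link vanishes identically on this set, and hence their product does not. Fix a rational chain at which all of them are non-zero, with values $\gamma_1,\dots,\gamma_m$. This choice is independent of the input graph and also fixes $\bar z$.

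Let $x,y$ be the values at positions $i_1,j_1$ of $f_1$. Both occur in $f_1,\dots,f_{m-1}$. Of the two, only $x$ occurs in $f_0$, and only $y$ occurs in $f_m$.

**The Reduction.** Let $E\subseteq\{1,\dots,n\}^2$ be a bipartite graph. Put $H=n^2(2n)^d$ and $\varepsilon=1/N$, where $N$ is a sufficiently large polynomial in $n$. We use the following tables.

- For $0<l<m$, the table $Y_l$ has one tuple for each edge $(u,v)$. It is $f_l$ with $x$ replaced by $x+2u\varepsilon$ and $y$ by $y+2v\varepsilon$. Its variable $Y_l(u,v)$ takes the values 0 and 1, each with weight 1.
- The table $Y_0$ has one tuple for each left vertex $u$. It is $f_0$ with $x$ replaced by $x+2u\varepsilon$ if $L_1$ is an equality link, and by $x+(2u+1)\varepsilon$ if it is a step link. Its variable $Y_0(u)$ ranges over $\{0,\dots,H\}$, with weights given below.
- The table $Y_m$ is defined symmetrically for the right vertices.

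For large $N$, these displacements only refine the face of each link. The sum (4) for $L_l$ and the tables $Y_{l-1},Y_l$ is therefore available. The same sum with $q$ in place of $K$ is determined by a constant number of linear statistics, since each monomial of $q$ factors into a monomial in $f$ and a monomial in $g$.

Subtract the second sum from the first and divide by $\gamma_l\varepsilon^\rho$, with $\rho=0$ for equality links. By the form of a link, the result is within $\varepsilon\cdot\mathrm{poly}(n)$ of an integer $B_l$, where this polynomial does not depend on $\varepsilon$. For large $N$, rounding recovers $B_l$ exactly. These integers are

$$B_l=\sum_{e\in E}Y_{l-1}(e)\,Y_l(e)\quad(1<l<m),\qquad B_1=\sum_{u=1}^nY_0(u)\,(A\delta)_u,$$

and $B_m$ is analogous to $B_1$. Here $\delta_u=\sum_vY_1(u,v)$ is the degree of $u$ in the edge set selected by $Y_1$.

For an equality link, $A$ is the identity matrix. For a step link, $A_{uu'}=(2u+1-2u')^\rho$ if $u'\le u$, and $A_{uu'}=0$ otherwise. In both cases $A$ is triangular with unit diagonal, and the entries of $A\delta$ and $A\mathbf 1$ lie in $\{0,\dots,H\}$.

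Let $p_u$ be the polynomial of degree at most $H$ with

$$p_u(2^h)=[\,h=(A\mathbf 1)_u\,]\qquad(0\le h\le H).$$

Give the value $h$ of $Y_0(u)$ the weight equal to the coefficient of $X^h$ in $p_u(X)$. For any fixed assignment of $Y_1$,

$$\sum_{Y_0}\mathrm{weight}(Y_0)\,2^{B_1}=\prod_up_u\big(2^{(A\delta)_u}\big)=[A\delta=A\mathbf 1]=[\delta=\mathbf 1].\tag{6}$$

Choose the weights of $Y_m$ symmetrically. Write $|Y_l|$ for the linear statistic $\sum_eY_l(e)$. By Proposition 5, we can compute

$$\sum_{Y_0,\dots,Y_m}\mathrm{weight}(Y_0,\dots,Y_m)\;2^{B_1+B_m}\prod_{0<l<m}\big[\,|Y_l|=n\,\big]\prod_{1<l<m}[B_l=n].$$

The indicators say that $Y_1,\dots,Y_{m-1}$ select the same set of $n$ edges. By Eq. (6) and its counterpart for $Y_m$, this set contributes 1 if every vertex has degree one in it, and 0 otherwise. The sum is the number of perfect matchings. This proves hardness on bag databases.

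**Boolean Annotations.** It remains to simulate a bag database by independent rows. The generating polynomial of a multiplicity has value 1 at $X=1$. It therefore factors as

$$\sum_h\Pr[W(f)=h]\,X^h=\prod_i(1-p_i+p_iX),$$

where $p_i=1/(1-r_i)$ and the $r_i$ are its complex roots.

Use one row carrying $f$ for each factor. The probability of a query outcome is a multi-affine polynomial in the row probabilities. By the factorisation, its value at the numbers $p_i$ is the required probability for the bag database.

We can evaluate this polynomial at any point $a+\mathrm ib$ with rational vectors $a,b$. To do so, query it at $\frac12\mathbf 1+s(a-\frac12\mathbf 1)+s'b$ on a grid of rationals $s,s'$ close to zero, and interpolate to $s=1$, $s'=\mathrm i$.

The roots of a rational polynomial can be approximated to $b_0$ bits in time polynomial in its size and $b_0$ [10]. Cauchy's root bound, applied after shifting by 1 and taking reciprocals, bounds every $|p_i|$ by $2^{\mathrm{poly}}$. Polynomially many bits thus give the required probability to any prescribed error $2^{-\mathrm{poly}}$. Its denominator divides the product of the input denominators, so rounding yields its exact value. This completes the proof of Theorem 1.

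## 7. TRACTABLE NESTED QUERIES

The class $\mathcal Q^{\rm hie}$ also permits MIN, MAX, and conditions on inner aggregates. This section defines a class $\mathcal Q^{\rm lex}$ that adds these features to lexicographic queries, and proves the following.

THEOREM 2 (NESTED QUERIES). *On the databases of Theorem 1, the joint distribution of every family in $\mathcal Q^{\rm lex}$ can be computed in polynomial time, for given values of its free variables. The class expresses every query of $\mathcal Q^{\rm hie}$ and every lexicographic query.*

A free variable $y$ is *aligned* in a family of expressions if each relation has a column that is equated with $y$ in all its occurrences in the family.

DEFINITION 6. *$\mathcal Q^{\rm lex}$ is the least class of finite families of expressions that contains:*

1. *the aggregates of a lexicographic query, with variables or constants as key;*
2. *the union of two of its families that share no relation;*
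3. *any family built from the members of one of its families, variables, and constants by addition, multiplication, min, max, and conditionals on comparisons;*
4. *the family $\{\mathrm{AGG}^i_y\,t_i\}$, if $\{t_i\}$ is in the class, $y$ is aligned in it, and each $\mathrm{AGG}^i$ is SUM, MIN, or MAX over the values $y$ occurring in $D$.*

*The values $\pm\infty$ serve as neutral elements for MIN and MAX and take no part in arithmetic.*

Tractability follows by induction. All finite values are small, so every family has polynomially many outcomes. Rule 1 is Proposition 1. Rule 2 multiplies independent distributions, and Rule 3 applies a function to each outcome. In Rule 4, distinct values of $y$ refer to disjoint sets of tuples, so convolution applies.

Only numbers that enter a sum or product need to be in unary. The others are merely compared or selected, and have linearly many possible values.

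**Expressing $\mathcal Q^{\rm hie}$.** Definitions 8 and 9 of [4] build non-repeating queries as follows. The class $\mathcal Q^{\rm ind}$ contains the base relations and is closed under:

- (a) grouping, followed by a selection and a projection that removes the aggregate;
- (b) hierarchical joins whose output variables occur in all joined subqueries;
- (c) comparisons of two ungrouped aggregates.

The class $\mathcal Q^{\rm hie}$ applies a final projection or aggregation to a hierarchical join of such queries. A join is *hierarchical* if, for any two non-output variables, the sets of subqueries containing them are nested or disjoint.

Give equated attributes the same variable, and substitute constants for attributes equated with them. We show that the annotation of an output tuple of a $\mathcal Q^{\rm ind}$-query is an expression of $\mathcal Q^{\rm lex}$ in which all output variables are aligned.

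A base relation is an instance of Rule 1, with the whole tuple as key. For (a), Rule 3 forms each tuple's contribution to the aggregate. Rule 4 then computes the aggregate jointly with the total multiplicity of the group, one aligned variable at a time. Rule 3 applies the selection and the test for a non-empty group, and Rule 4 projects. Case (c) uses the same steps and Rule 2.

For a hierarchical join, we compute the annotation jointly with the aggregate, if there is one. If the subqueries split into two parts that share no bound variable, distributivity lets us combine the parts by Rules 2 and 3. A single subquery without bound variables needs only Rule 3.

Otherwise, the hierarchy gives a bound variable that occurs in all subqueries. It is aligned because no relation is shared between them. We treat it as free, recurse, and apply Rule 4. Output variables that occur in all subqueries remain aligned.

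This covers (b) and the final step of $\mathcal Q^{\rm hie}$. Over the Boolean semiring, sums of annotations are replaced by maxima. Theorem 2 follows, and Example 1 shows that the extension is proper.

REMARK 1. Unless $\mathrm{FP}=\#\mathrm P$, no decidable dichotomy covers unrestricted nesting. As in [7], polynomials with natural coefficients in the sizes of unary relations can be written as counts. Conjoin an equality between two such polynomials with the #P-hard Boolean query $R(x),S(x,y),T(y)$ [2] over fresh relations. The result is always false if the equation has no solution in $\mathbb N$, and is #P-hard otherwise. Solvability of such equations is undecidable [9]. □
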